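# A Kinetic Art Gallery Theorem: Connected Visibility Coverage of Moving Polygonal Environments with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polygonal environment with $n$ vertices and $h$ holes deforms continuously and unpredictably, and its boundary never touches itself. Agents, initially deployed, must see all of it and remain connected by line of sight at every instant. We show that $\lfloor (n+h-2)/2\rfloor+O(\sqrt h)$ agents suffice if communication is instantaneous and no speed limit is fixed in advance. When $n\ge 11h-2$, even a motionless environment can require $\lfloor (n+h-2)/2\rfloor$. Without holes, the worst-case number is therefore exactly $\lfloor (n-2)/2\rfloor$, and we show that this many positions can be chosen as a continuous, multiset-valued function of the polygon. The required speed is bounded on every compact family of environments. A bound independent of the geometry forces $5n/9-O(1)$ agents for infinitely many $n$, even without holes.

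## I. Introduction

The obstacles in a monitored space often move. A surveillance team must then move with them, without opening a blind spot or breaking its communication network. We ask how many agents this takes, and call the question the *Kinetic Visibility Coverage Problem with Connectivity*.

Earlier work divides according to whether the environment can change. In a fixed polygon without holes, $\lfloor n/3\rfloor$ guards suffice for coverage [2]. If their visibility graph must be connected, the worst-case number is $\lfloor (n-2)/2\rfloor$, as shown by Ahlfeld and Hecker and by Hernández-Peñalver (see [3], [4]). With one hole it is $\lfloor (n-1)/2\rfloor$ [4]. The best general upper bound we know is $\lfloor (n+h-2)/2\rfloor$. Augustine and Ramachandran [7] obtain it, following Żyliński [5], from the channels of Bjorling-Sachs and Souvaine [6], and they achieve it by a distributed algorithm.

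For changing environments, Banerjee and Inkulu [9] update vertex guards after discrete modifications of an orthogonal polygon. Hönig and Ayanian [10] give a heuristic for steering cameras among moving obstacles. Kinetic data structures [11] maintain solutions under continuous motion, but allow those solutions to jump. Meulemans et al. [12] study the cost of forbidding jumps, with and without memory, for other geometric problems. We know of no art gallery bound for agents that travel continuously in a moving environment.

The starting point of this article is the deployment algorithm of Obermeyer, Ganguli and Bullo [1]. It covers an unknown static environment with $\lfloor (n+2h-1)/2\rfloor$ connected agents, and its authors name moving obstacles as an open direction. Two solutions for moving obstacles are immediate. One attaches an agent to every vertex. The other keeps one team in place while a second team takes up new positions. For small $h$, both use about twice the static number of agents.

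We show that this doubling is unnecessary. Under the assumptions of Sections III and IV, we prove the following.

1. A strategy with no knowledge of the future needs only $\lfloor (n+h-2)/2\rfloor+O(\sqrt h)$ agents (Theorem VI.1).
2. The first term is necessary whenever $n\ge 11h-2$ (Theorem VI.2). In this range the answer is determined up to $O(\sqrt h)$, and it is exact for $h=0$.
3. For $h=0$, a multiset of $\lfloor (n-2)/2\rfloor$ positions can be chosen continuously from the current polygon alone (Theorem VI.4).
4. If a single ratio of agent speed to wall speed must serve for all motions, then polygons without holes with $n=9q+11$ vertices need at least $5q$ agents (Theorem VI.5).

Sections II–IV give the notation, problem and agent model. Section V constructs small vantage sets and shows how to pass between them. Section VI contains the kinetic algorithm and the four theorems, and Section VII concludes.

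## II. Notation and Preliminaries

An *environment* $\mathcal E$ is the closed region inside a simple polygon and outside $h$ disjoint simple polygonal holes in its interior. It has $n\ge4$ labeled vertices, and straight angles are allowed. We fix the cyclic list of labels on each boundary component. The environments then form an open set $\mathcal X\subset\mathbb R^{2n}$. We write $\|\mathcal E-\mathcal E'\|$ for the largest displacement of a vertex.

Two points *see* each other if the segment between them lies in $\mathcal E$. A *connected cover* is a finite multiset of points that together see all of $\mathcal E$ and whose visibility graph is connected. Adding any point of $\mathcal E$ to a connected cover gives a connected cover.

Triangulations use exactly the vertices of $\mathcal E$. Each has $n+2h-2$ triangles and $n+3h-3$ diagonals [16]. Its dual graph is connected and planar, with maximum degree at most three and cycle rank $h$. Since every vertex is on the boundary, the triangles at a vertex form a linearly ordered *fan*.

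We regard a triangulation $T$ as a list of label triples. The environments that it triangulates form an open set. A *flip* exchanges the diagonals of a strictly convex quadrilateral. Any two triangulations of an environment are joined by a sequence of flips [17].

A *vantage set* of $T$ is a set of vertices that meets every triangle and induces a connected subgraph of $T$. It is a connected cover of every environment that $T$ triangulates.

## III. Problem Description and Assumptions

A *motion* is a continuous map $t\mapsto\mathcal E(t)\in\mathcal X$ for $t\ge0$. The problem is the following.

> Assign to every motion continuous paths $p^{[1]}(t),\dots,p^{[N]}(t)$ that form a connected cover of $\mathcal E(t)$ for all $t$. The positions at time $t$ may depend only on the motion up to time $t$.

We call such an assignment a *strategy*. The formulation makes three assumptions.

1. The outer boundary and the holes may translate, rotate and deform, but they never collide, and $n$ and $h$ stay fixed.
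2. The agents start at positions chosen for $\mathcal E(0)$. Initial exploration is not part of the problem.
3. Agents are points that block neither sight nor movement.

## IV. Network of Mobile Agents

Each agent can locate and track the boundary vertices it sees, and can exchange messages with the agents it sees. The agents share a reference frame. As in the time analysis of [1], we neglect the time taken by communication and computation.

A connected cover sees every vertex and can relay its observations to all its members. All agents therefore know $\mathcal E(t)$ and can evaluate the same strategy without an outside observer.

A strategy has *speed ratio* $\sigma$ on a family of environments if the agents' paths are $\sigma u$-Lipschitz whenever the motion is $u$-Lipschitz and stays in that family.

## V. Vantage Set Algorithms

### A. Incremental Growth

We need a static solution that survives small deformations. We therefore construct one from the combinatorics of an arbitrary triangulation. The method grows a connected set against a potential, in the manner of Kleitman and West [14].

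Given a vertex set $S$, let $R$ be the set of triangles that it misses. A side of a triangle in $R$ is *exposed* if it belongs to no other triangle of $R$. Define

$$\Phi(R)=2|R|-\#\{\text{unexposed sides}\}.$$

For $S=\emptyset$ this equals $n+h-1$.

For $x\notin S$, let $f(x)$ be the number of maximal blocks of consecutive $R$-triangles in the fan of $x$. Let $g(x)$ be the number of $R$-triangles at $x$ whose side opposite $x$ is exposed.

Suppose $x$ lies in $j$ triangles of $R$. Adding $x$ to $S$ removes these triangles. It eliminates $j-f(x)$ unexposed sides through $x$, and $j-g(x)$ unexposed sides opposite $x$. Hence $\Phi$ falls by

$$f(x)+g(x),\tag{1}$$

which we call the *gain* of $x$.

**Lemma V.1 (Small Vantage Sets).** *Every triangulation has a vantage set of size at most $(n+h-1)/2$.*

*Proof.* Start with a vertex opposite a boundary edge, whose gain is at least two. It suffices to show that, while $R\ne\emptyset$, we can enlarge $S$ with an average gain of at least two per vertex and keep it connected.

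Some triangle of $R$ shares a side $yu_0$ with a triangle outside $R$. Both $y$ and $u_0$ are adjacent to $S$. Write the block of the fan of $y$ that starts at this side as

$$yu_0u_1,\quad yu_1u_2,\quad\dots,\quad yu_{r-1}u_r.$$

Its last side $yu_r$ is exposed.

*Case 1: $g(y)>0$ or $g(u_0)>0$.* Add that vertex. Its gain is at least two.

In the remaining cases, all sides $u_iu_{i+1}$ are unexposed and $r\ge2$.

*Case 2: some $u_i$ with $1\le i<r$ is opposite an exposed side in an $R$-triangle not containing $y$.* Add $y$, with gain at least one. This removes the two triangles on $yu_i$ but leaves their neighbors across $u_{i-1}u_i$ and $u_iu_{i+1}$. Now $f(u_i)\ge2$ and $g(u_i)\ge1$. Add $u_i$, for a total gain of at least four.

*Case 3: otherwise.* Take a shortest path $x_0=u_0,\dots,x_k=u_{r-1}$ along unexposed sides with all vertices in $\{u_0,\dots,u_{r-1}\}$. Add its vertices in order.

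Consider either of the two $R$-triangles $x_{i-1}x_ib$ on an edge of this path. Before any addition, its side $x_ib$ is unexposed. For $b=y$ this holds because $x_i\in\{u_1,\dots,u_{r-1}\}$. For $b\ne y$ it holds because Cases 1 and 2 fail. Since the path is shortest, $b\notin\{x_0,\dots,x_{i-2}\}$. Both triangles on $x_{i-1}x_i$ thus remain in $R$ until the turn of $x_{i-1}$, and in particular $f(x_{i-1})\ge1$ at that turn.

At that turn there are two possibilities:

- One of the two sides $x_ib$ has become exposed. Then $g(x_{i-1})\ge1$.
- The triangles across both sides are still in $R$. They survive the addition of $x_{i-1}$, so $f(x_i)\ge2$ at the next turn.

Each of the $k$ path edges therefore contributes its own extra unit to (1). Finally, $yu_{r-1}u_r$ survives until the last turn, giving $f(x_k)\ge1$ and $g(x_k)\ge1$. The total gain is at least $(k+1)+k+1=2(k+1)$. ∎

### B. Parity Markers

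Regions without holes admit a canonical solution. The following rule is a rooted form of the diagonal covers of [5] and the triplets of [8], and is related to the parity-based selection in [1]. What matters here is its behavior under flips.

A *pocket* is a triangulated simple polygon with a distinguished boundary edge, its *root side*. Each triangle has a *base*, which faces the root side, and two *child sides*. The *size* of a side is the number of triangles lying beyond it as seen from the root. Thus the root side has size $s$, the total number of triangles, and other boundary edges have size zero.

A triangle *serves* each child side of odd size, and serves its base if the base has even size. The size of a base is one more than the sum of the child sizes, so a triangle serves either no sides or two. In the latter case, put a *marker* at the common vertex of the two sides.

**Lemma V.2 (Properties of Markers).** *In a pocket with $s$ triangles:*

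1. *There are $\lfloor s/2\rfloor$ markers, counted with multiplicity. Every diagonal has a marked endpoint, and so does the root side if $s$ is even.*
2. *Every nonempty set of pocket vertices that contains the markers is a vantage set of the pocket.*
3. *A flip moves at most one marker. That marker goes from one end of a side of the quadrilateral to the other, and this is the only outer side served by the quadrilateral's triangles.*

*Proof.* Each diagonal is served exactly once. The root side is served exactly when $s$ is even, and no other boundary edge is served. Counting served sides gives (1).

For (2), any two adjacent triangles share a chosen vertex, and chosen vertices in one triangle are adjacent.

A flip in a quadrilateral $abcd$ changes the size of no other side. Its two triangles therefore serve the same outer sides before and after. The number of these is odd, because the diagonal is also served once. If they are $ab,bc,cd$, the markers are $b$ and $c$ for either diagonal. If only $ab$ is served, the single marker is $a$ for the diagonal $ac$, and $b$ for $bd$. This proves (3). ∎

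### C. Handover Between Vantage Sets

In this subsection $h\ge1$, except in the final lemma. The *core* of $T$ consists of the triangles left after repeatedly deleting leaves of the dual graph. The other triangles form pockets, each attached to a core triangle along its root side. A core triangle carries at most one pocket. The vertices of a pocket that are not on its root side belong to no triangle outside it, and we call them *private*.

Let $B(T)$ be the set of markers of all these pockets. A vantage set is *admissible* if it contains $B(T)$. For each $T$, fix a smallest admissible set $S(T)$.

**Lemma V.3 (Properties of Admissible Sets).**

1. *$|S(T)|\le(n+h-1)/2$.*
2. *$S(T)\setminus B(T)$ contains at most two private vertices of each pocket.*
3. *If $T'$ arises from $T$ by a flip in a quadrilateral with vertex set $Q$, then $S(T)\cup Q$ is admissible for $T'$.*

*Proof.* (1) Cut off every pocket of even size, and all but the root triangle of every pocket of odd size. If there are $b$ markers with multiplicity, this removes $2b$ vertices. By Lemma V.1, the remaining environment has a vantage set $S^*$ of size at most $(n-2b+h-1)/2$.

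Since $S^*$ is connected and meets both the core and each retained root triangle, it contains an end of the root side of each odd pocket. The root side of each even pocket has a marker. By Lemma V.2(2), $S^*\cup B(T)$ is admissible.

(2) Replace the unmarked private vertices of a pocket by the two ends of its root side. Paths through the pocket can be rerouted along that side, so Lemma V.2(2) shows that the set stays admissible. If three or more vertices were removed, this would contradict minimality.

(3) A triangle lies in a pocket with base $e$ exactly when its side $e$ cuts off a simple polygon containing it. This condition and the sizes of its sides are unaffected by a flip of two other triangles. Hence $B(T')\subset B(T)\cup Q$. The set $S(T)\cup Q$ meets the new triangles, and the sides of the quadrilateral replace the lost diagonal in any path. ∎

We will change vantage sets by adding and removing vertices, as in dominating set reconfiguration [13]. The changes sweep through the core along a short front.

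**Lemma V.4 (Sweep Order).** *There is an integer $w=O(\sqrt h)$, depending only on $h$, such that the core triangles can be ordered with at most $w$ dual edges between any initial segment and the remaining core triangles.*

*Proof.* The dual of the core has $2h-2$ nodes of degree three, and all its other nodes have degree two. It is therefore a subdivision of a simple planar graph with $O(h)$ nodes.

By [15], a planar graph with $m$ nodes can be split into two mutually nonadjacent parts, each with at most $2m/3$ nodes, by removing at most $\sqrt{8m}$ nodes. List the two parts recursively, followed by the separator. Since degrees are at most three, every cut in this order has at most

$$3\sum_{j\ge0}\sqrt{8m(2/3)^j}=O(\sqrt m)$$

edges. Inserting the subdivision nodes in order between the ends of their edges does not increase the largest cut. ∎

**Lemma V.5 (Sweep).** *For every admissible set $S$ of $T$, there are admissible sets $S=Y_0,Y_1,\dots,Y_m=S(T)$ such that $|Y_i\cup Y_{i+1}|\le |S|+10w+5$ for all $i$.*

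*Proof.* We first note that a set which meets all triangles and has $c$ components can be made connected by adding at most $c-1$ vertices. Indeed, if $c>1$, two adjacent triangles meet different components. An end of their common side joins those components.

Write $S'=S(T)$. Let $A_i$ consist of the first $i$ of the $m$ core triangles in the sweep order, together with their pockets. Call a vertex *inner* if all its triangles are in $A_i$, and *outer* if none is. Let $X_i$ be the set of remaining vertices. Each of these is an end of a diagonal between $A_i$ and its complement, so $|X_i|\le2w$. Define

$$Z_i=X_i\cup\{\text{inner vertices of }S'\}\cup\{\text{outer vertices of }S\},$$

and define $Z_i^*$ by exchanging $S$ and $S'$. Both sets meet all triangles and contain $B(T)$. Also $Z_0=S$ and $Z_m=S'$.

Let $0<i<m$. Each of $S$ and $S'$ is connected and meets triangles both in and outside $A_i$. No edge joins an inner vertex to an outer one. Hence every component of $Z_i$ or $Z_i^*$ meets $X_i$, and either set becomes admissible after at most $2w$ additions. Let $Y_i$ be such a completion of $Z_i$.

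Minimality of $S'$ gives $|Z_i^*|+2w\ge|S'|$, while counting vertices gives

$$|Z_i|+|Z_i^*|\le|S|+|S'|+4w.$$

Therefore $|Z_i|\le|S|+6w$ and $|Y_i|\le|S|+8w$.

A vertex of $Z_{i+1}\setminus Z_i$ either belongs to the next core triangle, or is a private vertex of its pocket lying in $S'\setminus B(T)$. By Lemma V.3(2) there are at most five such vertices. Thus $|Y_{i+1}\setminus Y_i|\le2w+5$, and the bound follows. ∎

Now set

$$N(n,h)=\begin{cases}\lfloor (n-2)/2\rfloor,&h=0,\\ \lfloor (n+h-1)/2\rfloor+10w+9,&h\ge1.\end{cases}$$

For $h=0$, regard the whole polygon as a pocket with a fixed root side. The agents are *at rest for $T$* if they occupy the markers, with multiplicity. For $h\ge1$, they are at rest for $T$ if all stand on vertices and every vertex of $S(T)$ is occupied.

A *maneuver* gives each agent's position as a convex combination of the labeled vertices, with coefficients that are continuous and piecewise linear in a parameter $\theta\in[0,1]$. The same maneuver can thus be performed while the vertices move.

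**Lemma V.6 (Handover at a Flip).** *Suppose $T$ and $T'$ differ by a flip, and $N(n,h)$ agents are at rest for $T$. Some maneuver brings them to rest for $T'$ and gives, for every $\theta$, a connected cover of every environment triangulated by both $T$ and $T'$.*

*Proof.* For $h=0$, slide the marker of Lemma V.2(3), if there is one, along its side. Treat the convex quadrilateral as one cell. Throughout the slide, every cell and every diagonal between cells contains an agent. The agents therefore form a connected cover.

For $h\ge1$, first occupy $S(T)\cup Q$. Then apply Lemma V.5 to this set in $T'$. At each step, hold one agent on every vertex of $Y_i$, and send other agents along edges of $T'$ to $Y_{i+1}\setminus Y_i$. There are enough agents, and those being held form a connected cover by themselves. ∎

## VI. Kinetic Deployment Algorithm

The agents must leave a triangulation before it degenerates, without knowing when that will happen. They do so by measuring the progress of a maneuver against the displacement of the environment.

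Let $\rho(\mathcal E,T)$ be the distance from $\mathcal E$ to the set of points of $\mathbb R^{2n}$ that are not environments triangulated by $T$. Put $\rho^*(\mathcal E)=\max_T\rho(\mathcal E,T)>0$, and

$$\delta(\mathcal E,T,T')=\max_{T=T_0,\dots,T_k=T'}\ \min_j\rho(\mathcal E,T_j).$$

The maximum runs over the finitely many flip sequences without repetition. These functions are 1-Lipschitz in $\mathcal E$. By flip connectivity, $\delta>0$ whenever $T$ and $T'$ both triangulate $\mathcal E$. All choices in Table I are made by fixed rules.

**Table I. Kinetic Deployment Algorithm**

1. Choose $T$ maximizing $\rho(\mathcal E(0),T)$. Start at rest for $T$, and set $t_0=0$.
2. Choose $T'$ maximizing $\rho(\mathcal E(t_0),T')$.
3. Choose a flip sequence attaining $\delta=\delta(\mathcal E(t_0),T,T')$, and concatenate its maneuvers.
4. At time $t$, take the positions that this maneuver prescribes in $\mathcal E(t)$ at
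$$\theta(t)=\frac4\delta\max_{t_0\le s\le t}\|\mathcal E(s)-\mathcal E(t_0)\|.$$
5. When $\theta(t)=1$, set $T\leftarrow T'$ and $t_0\leftarrow t$, and return to step 2.

### A. Performance Analysis

**Theorem VI.1 (Kinetic Art Gallery Theorem).** *There is an absolute constant $C$ such that the algorithm of Table I*

1. *uses at most $\lfloor(n+h-2)/2\rfloor+C\sqrt h$ agents,*
2. *maintains a connected cover under every motion, using only the past and present of that motion, and*
3. *has a finite speed ratio on every compact set $\mathcal K\subset\mathcal X$.*

*Proof.* Statement (1) follows from the definition of $N(n,h)$.

Call one pass through steps 2–5 a *phase*. We claim that $\rho(\mathcal E,T)\ge\rho^*(\mathcal E)/2$ at the start of every phase. This holds initially. During a phase the environment moves by at most $\delta/4\le\rho^*/4$, where $\rho^*$ is evaluated at the start. At the end, therefore, $\rho(\cdot,T')\ge3\rho^*/4$, while the new maximum is at most $5\rho^*/4$. The claim follows.

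All triangulations in the chosen flip sequence remain valid during the phase. Lemma V.6 then gives a connected cover at every instant. The paths are continuous and use no future information.

It remains to exclude infinitely many phases in finite time. For compact $\mathcal K$ and fixed $T,T'$, the set

$$\{\mathcal E\in\mathcal K:\ \rho(\mathcal E,T)\ge\rho^*(\mathcal E)/2,\ \ \rho(\mathcal E,T')\ge\rho^*(\mathcal E)/2\}$$

is compact, and $\delta$ is positive on it. There are finitely many pairs $T,T'$, so all phases starting in $\mathcal K$ have $\delta\ge\delta_0$ for some $\delta_0>0$. On a bounded time interval, a motion has compact image and is uniformly continuous. Only finitely many phases fit in that interval, which proves (2).

If the motion is $u$-Lipschitz in $\mathcal K$, then $\theta$ is $(4u/\delta_0)$-Lipschitz in each phase. Only finitely many maneuvers occur, and vertex coordinates are bounded on $\mathcal K$. This proves (3). ∎

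The leading term cannot be reduced. Matching static examples for $h\le1$ appear in [3], [4]. We give a construction for general $h$, in which the agents may stand anywhere.

**Theorem VI.2 (Necessary Number of Agents).** *If $n\ge\max\{4,11h-2\}$, some environment with $n$ vertices and $h$ holes has no connected cover with fewer than $\lfloor(n+h-2)/2\rfloor$ points.*

*Proof.* We first build a closed set $\mathcal E_0$ whose corridors are segments. Start with one corridor with two free ends. Repeatedly attach at a free end a sufficiently small similar copy of one of the following gadgets.

- A *bend* is a point at which a new corridor starts, not collinear with the old one.
- A *junction* is a solid triangle $ABC$ whose sides $AB$, $BC$, $CA$ are prolonged as corridors beyond $B$, $C$, $A$ respectively. One of these is the old corridor.
- A *ring* is the quadrilateral with vertices $P=(-4,0)$, $(12,0)$, $(0,12)$, $O=(0,4)$, minus the open quadrilateral with vertices $a=(0,6)$, $z=(6,6)$, $b=(6,0)$, $(2,2)$. The old corridor prolongs $OP$ beyond $P$.

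A corridor's line continues into a gadget for a limited distance. Call this part its *entrance*. The entrance is the point itself for a bend, and one side for a junction. For a ring it is $[P,O']$, where $O'=(2/3,14/3)$.

In any connected cover of $\mathcal E_0$, each entrance contains an agent. To see this, let $Y$ be the component of the gadget's complement that contains the corridor. Agents in $Y$ cannot see all of $\mathcal E_0$, so there is an agent outside $Y$. Every sight line leaving $Y$ ends on the entrance. If $Y$ contains an agent, connectivity requires an agent on the entrance. If it does not, coverage of $Y$ requires one.

A bend thus needs one agent and a junction needs two. We show that a ring needs four.

Agents outside a ring see only its entrance, and agents on the entrance see each other. The agents in the ring are therefore connected among themselves. The ring consists of three rooms: a pentagon $R_0$ containing $a$ and $b$, a triangle $R_a$ containing $a$ and $z$, and a triangle $R_b$ containing $b$ and $z$. A segment passing through $a$, $b$ or $z$ must follow the outer wall. Since visibility regions are closed, each room must be covered by the agents in it. We also have:

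- The points $a$ and $b$ do not see each other.
- The point $z$ sees only $R_a\cup R_b$.
- No point of the entrance sees both $a$ and $b$. Indeed, $a$ sees only its part $[O,O']$, which the hole hides from $b$.

Suppose the ring has at most three agents, one of them at a point $x$ of the entrance. There are three cases.

- If both $a$ and $b$ are occupied, the three agents are disconnected.
- If neither is occupied, $R_0$ needs a second agent, since $x$ does not cover it. The third must stand at $z$ to cover both triangles, and is isolated.
- Suppose $a$ is occupied and $b$ is not; the reverse case is the same. The third agent lies in $R_b\setminus R_0$. Then $x$ must see $b$, and so does not see $a$. Hence $a$ must see the third agent, which forces that agent to be at $z$. Now $x$ is isolated.

Each ring therefore needs four agents.

Now widen the corridors slightly, tapering them at free ends, and shrink the holes slightly. At a junction or ring, one wall of each corridor continues an existing side, and the other starts at a vertex that replaces the old corner. The resulting environment has one vertex per free end, two per bend, three per junction and eight per ring.

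These environments converge to $\mathcal E_0$ in Hausdorff distance as the perturbation vanishes. A limit of connected covers of a fixed size is a connected cover of $\mathcal E_0$. The lower bound thus persists for small perturbations.

For $h\ge1$, use $h$ rings, $h-1$ junctions and $k\ge0$ bends. Then $n=11h-2+2k$, and the number of agents is at least

$$4h+2(h-1)+k=(n+h-2)/2.$$

For $h=0$, use $k\ge1$ bends, so that $n=2k+2$. Subdividing an edge gives the remaining values of $n$. ∎

### B. A Memoryless Law Without Holes

The positions in Table I depend on the history of the motion. Without holes, this dependence can be removed if the agents are treated as interchangeable. We topologize $k$-point multisets as $k$-tuples modulo permutations.

**Lemma VI.3 (Contractibility).** *Let $\mathcal S$ be a proper subset of the sides of a strictly convex polygon. The space of $m$-point multisets in the polygon that meet every side in $\mathcal S$ is empty or contractible.*

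*Proof.* We use induction on $|\mathcal S|$. If $\mathcal S$ is empty, shrink the polygon to a point.

Otherwise, choose $[a,b]\in\mathcal S$ such that the other side at $a$ is not in $\mathcal S$. Triangulate the polygon. Slide $a$ to $b$, keep the other vertices fixed, and extend affinely over the triangles. This homotopy maps the polygon into itself and each side in $\mathcal S$ into itself. It therefore deforms our space into the subspace of multisets containing $b$.

Removing one copy of $b$ identifies that subspace with the space of $(m-1)$-point multisets that meet the sides of $\mathcal S$ not containing $b$. The induction hypothesis applies. ∎

We use the following facts about constrained Delaunay triangulations [18], [19]. The *margin* of a diagonal is $\pi$ minus the sum of the two angles opposite it. Every polygon has a *Delaunay* triangulation, meaning one with no negative margin. The diagonals of positive margin are the same in all Delaunay triangulations. They cut the polygon into strictly convex cells, each inscribed in a circle.

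**Theorem VI.4 (Continuous Art Gallery Theorem).** *For $h=0$ and $n\ge4$, there is a continuous map that assigns to each $\mathcal E\in\mathcal X$ a multiset of $\lfloor(n-2)/2\rfloor$ points forming a connected cover of $\mathcal E$.*

*Proof.* *Placements in cells.* Fix a root side. The size of a diagonal depends only on the labels of its ends. For any cell $c$ of a dissection by diagonals, define its base, child sides and served sides as for a triangle. Give it the quota

$$m(c)=\lfloor \mathrm{size}(\text{base})/2\rfloor-\sum_{\text{child sides }e}\lfloor \mathrm{size}(e)/2\rfloor .$$

For a triangle, this is its number of markers. Quotas add when cells are merged, and their total is $\lfloor(n-2)/2\rfloor$.

For strictly convex $c$, let $\mathcal C(c)$ be the space of $m(c)$-point multisets in $c$ that meet all served sides. If $c$ is dissected into subcells, the union of placements for the subcells belongs to $\mathcal C(c)$. In particular, $\mathcal C(c)$ is nonempty. Placements for all cells of a convex dissection form a connected cover, because every diagonal contains a point and the total quota is positive.

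A cell never serves all its sides. If all $j$ child sizes are odd, then the base size, which is their sum plus $j-1$, is odd too. By Lemma VI.3, there is a homotopy $H^c_\tau$, $0\le\tau\le1$, from the identity of $\mathcal C(c)$ to a constant map.

For each labeled cell, fix such a homotopy on a regular polygon. Transfer it by the homeomorphism that is affine on each triangle spanned by a side and the average of the vertices. It then varies continuously with the cell.

*Margins.* Give each nonadjacent pair of vertices its Delaunay margin if that is positive, and zero otherwise. These numbers are well defined, by the inscribed angle theorem.

Near a given $\mathcal E$, its Delaunay cells stay strictly convex, and we can take a Delaunay triangulation of each. The old margins change little and the new diagonals have margins near zero, so the result is Delaunay. Hence margins are continuous. Moreover, every Delaunay triangulation of a nearby polygon contains the positive-margin diagonals of $\mathcal E$, and so is Delaunay for $\mathcal E$. The finitely many sets

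$$\mathcal X_T=\{\mathcal E: T\text{ is Delaunay for }\mathcal E\}$$

therefore form a closed cover of $\mathcal X$.

Let $D_\lambda$ be the dissection by the diagonals of margin greater than $\lambda$. Its cells are strictly convex for all sufficiently small $\lambda\ge0$, locally uniformly in $\mathcal E$. A partition of unity gives a continuous $\varepsilon(\mathcal E)>0$ such that this holds for $0\le\lambda\le\varepsilon$.

Define the *lifetime* $\ell(c)$ as the length of the set of $\lambda\in[0,\varepsilon]$ for which $c$ is a cell of $D_\lambda$. It is continuous in $\mathcal E$, since the margins are.

*The law.* Start with the markers of a Delaunay triangulation $T$. The cells of positive lifetime are pairwise nested or interior-disjoint. Process them from smaller to larger. At a cell $c$, collect the multisets belonging to its subcells and apply $H^c_\tau$, where

$$\tau=\min\{1,\ n\,\ell(c)/\varepsilon\}.$$

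The result consists of placements for the cells of a convex dissection, so it is a connected cover.

The result does not depend on $T$. The $n-3$ margins cut $[0,\varepsilon]$ into fewer than $n$ intervals, and one of them has length at least $\varepsilon/n$. Every cell of the corresponding dissection has $\tau=1$, which erases all earlier choices. That dissection and all later ones are independent of $T$.

Finally, let $\mathcal E_j\to\mathcal E$ within $\mathcal X_T$. By passing to subsequences, we may assume that the family of cells of positive lifetime is the same for all $j$. It includes every cell of positive lifetime at $\mathcal E$. In the limit, each member lies in a cell of $D_{\varepsilon(\mathcal E)}$, and so stays strictly convex. The composition of their homotopies therefore converges. Members whose lifetimes tend to zero act as the identity in the limit, so the limit is the value of the law at $\mathcal E$.

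The law is thus continuous on each set of a finite closed cover, and hence on $\mathcal X$. ∎

### C. The Price of a Uniform Speed Limit

Placing $n$ agents on the vertices gives speed ratio one on all of $\mathcal X$. The speed ratio in Theorem VI.1 depends on the geometry, and we now show that this is unavoidable.

**Theorem VI.5 (Uniform Speed Ratio).** *Let $h=0$ and $n=9q+11$. Every strategy with a finite speed ratio on all of $\mathcal X$ uses at least $5q$ agents.*

*Proof.* Put $m=3q+3$. Consider $x$-monotone polygons whose vertices $v_i$ have abscissas $i=0,\dots,3m+1$. For $1\le k\le m$, the $k$th *triple* $v_{3k-2},v_{3k-1},v_{3k}$ lies on the upper chain if $k$ is odd, and on the lower chain if $k$ is even.

The vertical widths $W(1),\dots,W(3m)$ can be prescribed freely. Put both extreme vertices at height zero, and assign each change in the slope of the width function to the chain that has a vertex there. This defines a region $\mathcal E(W)$ whose vertex heights are linear in $W$. It is a simple polygon when all widths are positive.

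*Freezing the abscissas.* Start with all widths equal to $\eta$. Along some sequence $\eta\to0$, the initial abscissas of the agents converge to a tuple $X$. For any fixed positive $W$, the polygon can move to $\mathcal E(\eta W)$ at unit speed in time $O(\eta)$. The agents then move only $O(\eta)$.

Rescale vertically, which preserves visibility, and take a limit. We find that $\mathcal E(W)$ has a connected cover with abscissas $X$. The tuple $X$ is the same for every $W$. A further limit gives the same conclusion when some widths are zero.

Call an integer *vacant* if it does not occur in $X$. Let $L_i$ be the line of the edge vertically opposite $v_i$. If $W(i)=0$, every sight line crossing $x=i$ lies in $L_i$. Below, all unspecified widths equal one, and entries of $X$ are counted with multiplicity.

(a) *Each interval $[3k-2,3k]$ contains an entry.* Otherwise, set the widths at both its ends to zero. No agent then sees the middle vertex.

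Now let $2\le k\le m-2$. By (a), there are agents to the left of triple $k$ and to the right of triple $k+1$.

(b) *The interval $[3k,3k+1]$ contains an entry.* Otherwise, set $W(3k+1)=0$. Some link between agents extends past both ends of the interval, and it lies in $L_{3k+1}$. But the widths at $3k-1,3k,3k+1$ are $1,1,0$, so $v_{3k}$ is strictly convex. The line $L_{3k+1}$ leaves the region at that vertex, a contradiction.

(c) *If $i$ and $j$ are vacant abscissas of triples $k$ and $k+1$ respectively, and $j-i\ge2$, then $(i,j)$ contains two entries.* Set $W(i)=W(j)=0$. The lines $L_i$ and $L_j$ bound the region over $[3k,3k+1]$. They are distinct, and they either are parallel or meet at abscissa $i$ or $j$. No link can cross both $x=i$ and $x=j$. A lone agent between them would have to lie on both lines, which is impossible.

*Counting.* Write $c_k=3k-1$. Let $u_k$ count the entries in $[c_k,c_{k+1}]$, giving weight $1/2$ to entries at the ends. If both ends are vacant, then $u_k\ge2$ by (c). If neither is vacant, then $u_k\ge2$ by (b). If exactly one is vacant, then $u_k\ge3/2$ by (b).

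Call the interval *deficient* if $u_k=3/2$. Suppose its vacant end is $c_k$. It has exactly one interior entry, and (c) forces that entry to equal $3k+1$. Thus $[c_k,c_k+1]$ contains no entry. The mirror statement holds if the vacant end is $c_{k+1}$.

By (a), two deficient intervals cannot share a vacant end. Any three consecutive intervals therefore include one that is not deficient, and their weights sum to at least five. There are $m-3=3q$ intervals, so $X$ has at least $5q$ entries. ∎

## VII. Conclusion

With instantaneous communication and sufficiently fast agents, a moving environment can be kept under connected surveillance by $\lfloor(n+h-2)/2\rfloor+O(\sqrt h)$ agents. This is within $O(\sqrt h)$ of the static worst case when $n\ge11h-2$. Without holes, the static number suffices exactly, and the positions can depend continuously on the current polygon alone. A speed ratio independent of the geometry can require a linear number of additional agents.

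Three questions remain open. We do not know whether the $O(\sqrt h)$ term can be replaced by a constant. We do not know how many agents a memoryless law needs when holes are present. Finally, under a uniform speed ratio, we have only placed the leading coefficient between $5/9$ and $1$.

## References

[1] K. J. Obermeyer, A. Ganguli and F. Bullo, "Multi-agent deployment for visibility coverage in polygonal environments with holes," arXiv:1008.4990, 2010.

[2] V. Chvátal, "A combinatorial theorem in plane geometry," *J. Combin. Theory Ser. B*, vol. 18, 1975.

[3] G. Hernández-Peñalver, "Controlling guards," *Canadian Conf. on Computational Geometry*, 1994.

[4] P. Żyliński, "Cooperative guards in art galleries with one hole," *Balkan J. Geom. Appl.*, vol. 10, no. 2, 2005.

[5] P. Żyliński, "Cooperative guards in art galleries," *Dissertationes Math.*, vol. 450, 2008.

[6] I. Bjorling-Sachs and D. L. Souvaine, "An efficient algorithm for guard placement in polygons with holes," *Discrete Comput. Geom.*, vol. 13, 1995.

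[7] J. Augustine and S. Ramachandran, "Guarding polygons with holes," arXiv:2202.13719, 2022.

[8] B. Ashok, J. Augustine, A. Mehekare, S. Ragupathi, S. Ramachandran and S. Sourav, "Guarding a polygon without losing touch," arXiv:2005.05601, 2020.

[9] D. Banerjee and R. Inkulu, "Vertex guarding for dynamic orthogonal art galleries," arXiv:2006.16651, 2020.

[10] W. Hönig and N. Ayanian, "Dynamic multi-target coverage with robotic cameras," *IEEE/RSJ Int. Conf. on Intelligent Robots and Systems*, 2016.

[11] J. Basch, L. J. Guibas and J. Hershberger, "Data structures for mobile data," *J. Algorithms*, vol. 31, 1999.

[12] W. Meulemans, B. Speckmann, K. Verbeek and J. Wulms, "A framework for algorithm stability and its application to kinetic Euclidean MSTs," *LATIN*, 2018.

[13] A. Haddadan, T. Ito, A. E. Mouawad, N. Nishimura, H. Ono, A. Suzuki and Y. Tebbal, "The complexity of dominating set reconfiguration," arXiv:1503.00833, 2015.

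[14] D. J. Kleitman and D. B. West, "Spanning trees with many leaves," *SIAM J. Discrete Math.*, vol. 4, 1991.

[15] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, 1979.

[16] J. O'Rourke, *Art Gallery Theorems and Algorithms*, Oxford University Press, 1987.

[17] N. Dyn, I. Goren and S. Rippa, "Transforming triangulations in polygonal domains," *Comput. Aided Geom. Design*, vol. 10, 1993.

[18] D. T. Lee and A. K. Lin, "Generalized Delaunay triangulation for planar graphs," *Discrete Comput. Geom.*, vol. 1, 1986.

[19] A. I. Bobenko and B. A. Springborn, "A discrete Laplace–Beltrami operator for simplicial surfaces," *Discrete Comput. Geom.*, vol. 38, 2007.
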